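\documentclass[pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Diffusionless Ensemble of Thermostatic Loads: Optimal Switching and Superexponential Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf An ensemble of identical Thermostatically Controlled Loads (TCL) that has been synchronized by a demand response event must mix before it can be used again. Chertkov and Chernyak found that, without thermal noise, switching at a constant Poisson rate outside the comfort zone mixes the ensemble exponentially fast. We keep their noiseless dynamics, allow the switching temperatures to have any fixed distributions outside the comfort zone, and determine how fast mixing can be. If the switching rate is capped by $r$, the best mixing rate in total variation is exactly $r$, whereas a large constant rate $r$ achieves only order $r^{-2}$. Without a cap, an explicit policy built from Dickman's function removes the whole nonzero spectrum. The distance to the steady state then decays as $\exp[-(1+o(1))\,t\log t]$, with $t$ counted in bang-bang periods. No policy of this class improves the leading constant, and the optimal law of the cycle time is unique. Superexponential mixing remains possible when the fraction $\Delta$ of time spent outside the comfort zone is arbitrarily small. On the time scale $1/\Delta$, as $\Delta\to0$, the best decay rate is $4\Delta$.}

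\bigskip

Statistical models of large groups of thermostats originate in studies of cold load pickup \cite{IS,MC85} and now underlie much of the work on demand response \cite{Cal}. Randomized switching was proposed as a cure for synchronization in \cite{AK}, and its effect on relaxation was analyzed in \cite{CC}.

We work with the diffusionless model of \cite{CC}. A cooling device has temperature $x$ and is either {\bf on} ($\sigma=\uparrow$) or {\bf off} ($\sigma=\downarrow$), with
\begin{equation}\label{dyn}
\frac{dx}{dt}=-\frac1\tau\begin{cases}x-x_-,&\sigma=\uparrow,\\ x-x_+,&\sigma=\downarrow,\end{cases}
\qquad x_-<x_\downarrow<x_\uparrow<x_+ .
\end{equation}
The comfort zone is $[x_\downarrow,x_\uparrow]$. Bang-bang control switches at its ends and has period $t_{dc}=-\tau\log(\alpha_1\alpha_2)$, where
\[
\alpha_1=\frac{x_\downarrow-x_-}{x_+-x_\downarrow},\qquad \alpha_2=\frac{x_+-x_\uparrow}{x_\uparrow-x_-}.
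\]
We choose the unit of time so that $t_{dc}=1$, and write $t_*=1+\tau\log[(1+\alpha_1)(1+\alpha_2)]$.

A {\bf policy} is a pair of probability laws, one on $(x_-,x_\downarrow]$ for the temperature at which the device switches off, and one on $[x_\uparrow,x_+)$ for the temperature at which it switches on. The two temperatures are drawn independently and afresh in every cycle. A threshold is {\bf hard} if its law is the point mass at the end of the comfort zone. It has a {\bf rate profile} if switching occurs at a Poisson rate depending on the temperature, $r_1(x)$ for $x<x_\downarrow$ or $r_2(x)$ for $x>x_\uparrow$. The soft model of \cite{CC} is the case $r_1=r_2=r$ of a constant rate.

Let $T\ge1$ be the duration of a cycle from the state $o=(x_\uparrow,\uparrow)$ back to $o$. We always assume $\mu=\E T<\infty$. The {\bf discomfort} of the policy is $1-1/\mu$, the long-run fraction of time spent outside the comfort zone. Let $P_t$ be the distribution at time $t$ of an ensemble synchronized at $o$, and let $P_\infty$ be the steady distribution. We measure mixing by
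\[
d(t)=\sup_B|P_t(B)-P_\infty(B)|,\qquad
\Lambda=\liminf_{t\to\infty}\frac{-\log d(t)}{t},\qquad
\chi=\liminf_{t\to\infty}\frac{-\log d(t)}{t\log t}.
\]
We write $d_z(t)$ for the same distance when the ensemble starts from $z$, where $z$ is any state that a cycle visits with positive probability. Finally, put $G(s)=\E e^{-sT}$ and
\[
\theta=\sup\{\lambda:\E e^{\lambda T}<\infty\},\qquad
\zeta=\inf\{\re\lambda:\ G(-\lambda)=1,\ \lambda\ne0,\ \re\lambda<\theta\},
\]
with $\inf\emptyset=\infty$.

For a constant rate, $G(-\lambda)=1$ is the spectral equation of \cite{CC}, where exponential mixing was deduced from a partly numerical study of its roots. For constant cooling and heating speeds the equation was solved in \cite{MLC} in terms of Lambert's function. That work found damping of order $r^{-2}$ at large $r$ and optimized the leading eigenvalue over constant rates. Diversity of the loads \cite{MLC} and feedback on the total consumption \cite{MC20} also accelerate relaxation; we use neither. Temperature-dependent rates appear as a control mechanism in \cite{TWL,TS}. The same spectral equation governs populations of renewal neurons \cite{PGS}, for which exponential bounds in total variation are given in \cite{CY}. To our knowledge the fastest possible mixing over all policies has not been determined before.

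We prove the following for the diffusionless dynamics (\ref{dyn}).
\begin{itemize}
\item[(1)] {\bf Exact rate.} Every policy has $\Lambda\le\min(\theta,\zeta)$, and equality holds if $T$ has a density. For the constant rate $r$,
\begin{equation}\label{const}
\Lambda=r\quad\text{if}\quad rt_*(1+r\tau)e^{rt_*}\le1,\qquad
\Lambda\sim\frac{2\pi^2[(1+\alpha_1)^2+(1+\alpha_2)^2]}{r^2}\quad\text{as } r\to\infty .
\end{equation}

\item[(2)] {\bf Capped rates.} For every $r>0$, the maximum of $\Lambda$ over policies with rate profiles $r_1(x),r_2(x)\le r$ is exactly $r$.

\item[(3)] {\bf Fastest mixing.} Every policy has $\chi\le1$. Equality holds if and only if $\Prob(T>t)=\rho(t)$, where $\rho$ is Dickman's function: the continuous function with $\rho=1$ on $[0,1]$ and $t\rho'(t)=-\rho(t-1)$ for $t>1$. This law is realized by a hard threshold at $x_\uparrow$ and the profile
\begin{equation}\label{dick}
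r_1(x)=\frac{x_+-x_-}{x_+-x}\;\frac{\rho(D)}{(1+D)\rho(1+D)},\qquad D=\tau\log\frac{\alpha_1(x_+-x)}{x-x_-}.
\end{equation}
For this policy both $d(t)$ and $\sup_z d_z(t)$ equal $\exp[-t(\log t+\log\log t+O(1))]$ as $t\to\infty$.

\item[(4)] {\bf Superexponential policies are dense.} For every policy and every $\varepsilon>0$ there is a policy with $\Lambda=\infty$ whose cycle time $T'$ can be coupled to $T$ so that $\E|T-T'|<\varepsilon$. It has a hard threshold at $x_\uparrow$ and a continuous rate profile $r_1$. In particular, $\Lambda=\infty$ is possible with arbitrarily small discomfort.

\item[(5)] {\bf Price of comfort at finite times.} Let $d^*(\Delta,t)$ be the infimum of $d(t)$ over policies with discomfort at most $\Delta$. For every fixed $y>0$,
\[
\tfrac12e^{-4y}\le\liminf_{\Delta\to0}d^*(\Delta,y/\Delta)\le\limsup_{\Delta\to0}d^*(\Delta,y/\Delta)\le(1+2y)e^{-4y}.
\]
\end{itemize}

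Result (3) is the central one. The general formula in (1) adapts classical renewal theory \cite{Stone,Asm} and serves as a tool. The summary of results in the arXiv version of \cite{CC} gives the mixing rate as $r$ for both small and large $r$. Eq.~(\ref{const}) confirms the first statement and corrects the second, in agreement with \cite{MLC}. Since $\Lambda\le r$ and $\Lambda\to0$ as $r\to\infty$, the mixing rates of all constant-rate policies are bounded by a finite number. Results (2)--(4) remove this ceiling.

Section~\ref{sec:FP} expresses the evolution through the cycles of one device. Section~\ref{sec:spec} proves (1). Section~\ref{sec:inv} constructs policies from spectral data and proves (2). Section~\ref{sec:fast} proves (3), and Section~\ref{sec:comfort} proves (4) and (5). Section~\ref{sec:concl} discusses open questions. Two spectral computations are placed in the Appendices.

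\section{Fokker--Planck Equations \& Lagrangian Representation}\label{sec:FP}

When both thresholds have rate profiles, extended by zero to other temperatures, the densities of the two states obey
\begin{align*}
\partial_tP_\uparrow&=\partial_x\Big(\frac{x-x_-}{\tau}P_\uparrow\Big)-r_1P_\uparrow+r_2P_\downarrow,&
\partial_tP_\downarrow&=\partial_x\Big(\frac{x-x_+}{\tau}P_\downarrow\Big)+r_1P_\uparrow-r_2P_\downarrow .
\end{align*}
As in \cite{CC}, we solve them by following one device $Z_t=(x(t),\sigma(t))$. This description applies to every policy.

Use the index $i=1$ for the cold excursion from the comfort zone and $i=2$ for the warm one. Let $A_i$ be the time from leaving the zone until switching, and let $D_i$ be the total duration of the excursion. Then $T=1+D_1+D_2$ with independent terms. Integration of Eq.~(\ref{dyn}) gives $D_i=A_i+\tau\log[1+\alpha_i(1-e^{-A_i/\tau})]$, so
\begin{equation}\label{AD}
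A_i\le D_i\le\min\{(1+\alpha_i)A_i,\ A_i+\tau\log(1+\alpha_i)\}.
\end{equation}
In terms of the switching temperature $x$,
\[
D_1(x)=\tau\log\frac{\alpha_1(x_+-x)}{x-x_-},\qquad D_2(x)=\tau\log\frac{\alpha_2(x-x_-)}{x_+-x}.
\]
These are bijections onto $[0,\infty)$. Choosing a policy is therefore the same as choosing the laws of $D_1$ and $D_2$. Since $dD_i/dA_i=1+\alpha_ie^{-D_i/\tau}$, a law with hazard rate $h_i$ (density divided by survival function) corresponds to the profile
\begin{equation}\label{haz}
r_i(x)=(1+\alpha_ie^{-D/\tau})\,h_i(D),\qquad D=D_i(x).
\end{equation}

A hat denotes the Laplace transform and $*$ denotes convolution on $[0,\infty)$. Put
\[
S(t)=\Prob(T>t),\qquad H(s)=\hat S(s)=\frac{1-G(s)}{s},\qquad H(0)=\mu .
\]
Let $F$ be the law of $T$ and let $U=\sum_{n\ge0}F^{*n}$ be the renewal measure, so that $\hat U=1/(sH)$. Let $Q_v(B)=\Prob(Z_v\in B,\,T>v)$ for a device started at $o$; this measure has mass $S(v)$. Decomposing at the last visit to $o$ gives the standard regenerative formulas \cite{Asm}
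\begin{equation}\label{regen}
P_t=\int_{[0,t]}Q_{t-v}\,U(dv),\qquad P_\infty=\frac1\mu\int_0^\infty Q_v\,dv .
\end{equation}

The mode $\int_0^\infty e^{\lambda v}Q_v\,dv$ leaves $o$ with unit flux and returns with flux $G(-\lambda)$, which explains the spectral equation. Its nonzero roots are exactly the zeros of $H(-\lambda)$.

\section{General Policy: Spectral Analysis}\label{sec:spec}

The two lemmas below prove the general part of result (1). Eq.~(\ref{const}) is derived in Appendix~\ref{app:const}.

\subsection{What Fast Mixing Requires}

\begin{lemma}\label{lem:nec}
For any policy, suppose that $\lambda>0$ and $I(\lambda)=\int_0^\infty e^{\lambda t}d(t)\,dt<\infty$. Then
\begin{equation}\label{Gbound}
G(-\lambda)\le e^{\lambda t_*}\big(1+\mu\lambda+\mu\lambda^2I(\lambda)\big)^2,
\end{equation}
and $H$ has no zeros in $\re s>-\lambda$. In particular $\Lambda\le\min(\theta,\zeta)$.
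\end{lemma}

\begin{proof}
Consider the states in which the device has been in excursion $i$ for longer than $t$ and has not yet switched. This set has $P_t$-measure zero and $P_\infty$-measure $\E(A_i-t)_+/\mu$. Hence $\E(A_i-t)_+\le\mu\,d(t)$. By Taylor's formula,
\[
\E e^{\lambda A_i}=1+\lambda\E A_i+\lambda^2\int_0^\infty e^{\lambda t}\,\E(A_i-t)_+\,dt\le1+\mu\lambda+\mu\lambda^2I(\lambda).
\]
With Eq.~(\ref{AD}) this proves Eq.~(\ref{Gbound}), so $H$ is analytic in $\re s>-\lambda$.

Next let $B$ be the set of states visited during the first $\varepsilon$ units of a cycle, where $\varepsilon$ is less than the time needed to cool from $x_\uparrow$ to $x_\downarrow$. Then $P_t(B)=U((t-\varepsilon,t])$ and $P_\infty(B)=\varepsilon/\mu$. The Laplace transform $W$ of their difference is analytic in $\re s>-\lambda$. From $\hat U=1/(sH)$ we get
\[
1-e^{-\varepsilon s}=H(s)\big(s^2W(s)+\varepsilon s/\mu\big),
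\]
first for $\re s>0$ and then for $\re s>-\lambda$ by continuation. A zero $s$ of $H$ would satisfy $e^{-\varepsilon s}=1$ for all small $\varepsilon$. This forces $s=0$, but $H(0)=\mu$.
\end{proof}

\subsection{Relaxation Estimate}

Write $\|w\|_\lambda=\int_0^\infty e^{\lambda t}|w(t)|\,dt$, and let $R_z$ be the time needed to reach $o$ from $z$.

\begin{lemma}\label{lem:suf}
Suppose $T$ has a density $f$ and $0<\lambda<\min(\theta,\zeta)$. Then $U(dt)=\delta_0(dt)+(\mu^{-1}+w(t))\,dt$ with $\|w\|_\lambda<\infty$, and
\begin{equation}\label{upper}
d(t)\le C_\lambda e^{-\lambda t},\qquad d_z(t)\le C_\lambda e^{-\lambda t}\,\E e^{\lambda R_z},\qquad
C_\lambda=G(-\lambda)\big(1+\|w\|_\lambda+\lambda^{-1}\big).
\end{equation}
\end{lemma}

\begin{proof}
We use the Paley--Wiener resolvent theorem \cite{GLS}: if $g\in L^1(0,\infty)$ and $1+\hat g\neq0$ on $\re s\ge0$, then $1/(1+\hat g)=1+\hat q$ for some $q\in L^1(0,\infty)$.

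Fix $c>\lambda$. The function $(s+c)H=1+c\hat S-\hat f$ has no zeros in $\re s\ge-\lambda$. The theorem, applied to $g=e^{\lambda t}(cS-f)$, gives $1/[(s+c)H]=1+\hat q$ with $\|q\|_\lambda<\infty$. Now $\hat U=(1+c/s)(1+\hat q)$ and $c(1+\hat q(0))=1/\mu$. So $U$ has the stated form, with $w(t)=q(t)-c\int_t^\infty q$.

By Eq.~(\ref{regen}),
\[
P_t-P_\infty=Q_t+\int_0^tw(v)Q_{t-v}\,dv-\frac1\mu\int_t^\infty Q_v\,dv .
\]
The mass of $Q_v$ is $S(v)\le G(-\lambda)e^{-\lambda v}$, which gives the first bound. The second follows from $d_z(t)\le\Prob(R_z>t)+\E[d(t-R_z);R_z\le t]$ and $C_\lambda\ge1$.
\end{proof}

\section{Inverse Problem: From the Spectrum to a Policy}\label{sec:inv}

\subsection{Construction}

To keep $H$ free of zeros, we prescribe its logarithmic derivative. For any policy define the measures
\begin{equation}\label{ma}
m(dt)=t\sum_{n\ge1}\frac{F^{*n}(dt)}{n},\qquad a(dt)=dt-m(dt).
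\end{equation}
The transform of $m(dt)/t$ is $-\log(1-G)$. Differentiation gives, for $\re s>0$,
\begin{equation}\label{logder}
\hat m=-\frac{G'}{1-G}=\frac1s+\frac{H'}{H},\qquad \hat a=-\frac{H'}{H}.
\end{equation}
Because $T\ge1$, the measure $m$ vanishes on $[0,1)$. When $m$ and $a$ have densities we denote these by the same letters. The next lemma reverses the passage from $F$ to $a$. The first equation in (\ref{volt}) is familiar from the theory of multiplicative functions \cite{GS}.

\begin{lemma}\label{lem:inv}
Let $a$ be right-continuous and of bounded variation on $[0,\infty)$, with $a=1$ on $[0,1)$ and $a(t)=O(e^{-\lambda t})$ for some $\lambda>0$. Put
\[
m=1-a,\qquad k(t)=\frac{m(t)}t,\qquad f=\sum_{n\ge1}\frac{(-1)^{n-1}}{n!}k^{*n},\qquad S(t)=1-\int_0^tf .
\]
Then
\begin{equation}\label{volt}
tS(t)=\int_0^ta(v)S(t-v)\,dv,\qquad tf(t)=\int_{[1,t]}S(t-v)\,dm(v).
\end{equation}
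If $f\ge0$, then $f$ is a probability density on $[1,\infty)$, and any policy with this cycle-time density has $\Lambda\ge\lambda$. The condition $f\ge0$ holds whenever $a$ is nonincreasing.
\end{lemma}

\begin{proof}
The series is locally finite because $k$ vanishes on $[0,1)$, and all transforms converge absolutely for $\re s>0$. We have $1-\hat f=e^{-\hat k}$, $H=\hat S=e^{-\hat k}/s$ and $\hat k'=-\hat m$. Hence $-H'=\hat aH$ and $-\hat f'=s\hat mH$. These are the transforms of Eqs.~(\ref{volt}).

As $s\downarrow0$ we have $\hat k(s)\to+\infty$, so $\hat f(s)\to1$. Thus $f\ge0$ implies $\int f=1$ and $S\ge0$. The formula $H(s)=H(1)\exp(-\int_1^s\hat a)$ continues $H$, without zeros, to $\re s>-\lambda$. By Landau's theorem, the Laplace transform of a nonnegative function is singular at its abscissa of convergence, if that is finite \cite{Wid}. Therefore $\theta\ge\lambda$ and $\zeta\ge\lambda$, and Lemma~\ref{lem:suf} gives $\Lambda\ge\lambda$.

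If $a$ is nonincreasing, then $a\ge0$. At a first zero of $S$ the first integral in Eq.~(\ref{volt}) would be positive, so $S>0$ everywhere. The second equation then gives $f\ge0$.
\end{proof}

If $a$ comes from a policy through Eq.~(\ref{ma}), the lemma returns the density of its cycle time, since $e^{-\hat k}=1-G$.

\subsection{Capped Rates}

We prove result (2). If $r_1\le r$, then $\Prob(A_1>t)\ge e^{-rt}$, so $\Lambda\le\theta\le r$.

To attain this value, let $\Gamma_n$ denote a Gamma variable with shape $n$ and rate $r$. Choose $b>0$ so large that
\begin{equation}\label{bchoice}
rD\,\alpha_ie^{-D/\tau}\le1\qquad\text{for }D\ge b,\ i=1,2 .
\end{equation}
Put $L=1+2b$ and $a(t)=\Prob(L+\Gamma_5>t)$. Lemma~\ref{lem:inv} applies with every $\lambda<r$, and yields a cycle-time density $f$ with $\Lambda\ge r$. It remains to split this cycle time into two independent excursions that respect the cap.

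By Eq.~(\ref{volt}), $f$ vanishes on $[0,L]$, and for $t>L$,
\[
f(t)=\frac{r^5}{24}\int_L^tS(y-L)\,e^{-r(t-y)}\frac{(t-y)^4}{t}\,dy .
\]
Insert the identity $(t-y)^4/t=4y^4\int_y^t(t-v)^3v^{-5}\,dv$ and exchange the integrals:
\[
f(t)=\int_L^tq(v)\,\frac{r^4(t-v)^3e^{-r(t-v)}}{6}\,dv,\qquad
q(v)=\frac r{v^5}\int_L^vy^4e^{-r(v-y)}S(y-L)\,dy\ge0 .
\]
Since $f$ has mass one, so does $q$. Hence $T$ has the law of $Y+\Gamma_2+\Gamma_2'$ with independent terms and $Y\ge L$. Set
\[
D_1=(Y-1-b)+\Gamma_2,\qquad D_2=b+\Gamma_2' .
\]

Each $D_i$ is a mixture of variables $y+\Gamma_2$ with $y\ge b$. The hazard rate of $y+\Gamma_2$ at $D$ is $r^2(D-y)_+/[1+r(D-y)_+]$, and the hazard rate of a mixture is a weighted mean of those of its components. So $h_i(D)=0$ for $D\le b$, and $h_i(D)\le r^2D/(1+rD)$ for $D>b$. Eqs.~(\ref{haz}) and (\ref{bchoice}) now give $r_i(x)\le r$. \qed

\section{Fastest Mixing}\label{sec:fast}

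We first analyze the Dickman law and then show that no other law matches it. Together the two parts prove result (3).

\subsection{The Dickman Policy}

Take $a=\mathbf 1_{[0,1)}$ in Lemma~\ref{lem:inv}. For $t>1$, Eqs.~(\ref{volt}) become $tS(t)=\int_{t-1}^tS$ and $tS'(t)=-S(t-1)$, so $S=\rho$. With $D_2=0$, Eq.~(\ref{haz}) gives the profile (\ref{dick}). We use the classical formulas \cite{dB,Ten}
\begin{equation}\label{rho}
H(s)=\hat\rho(s)=\exp\Big(\gamma-\int_0^s\frac{1-e^{-v}}{v}\,dv\Big),\qquad
\log\rho(t)=-t\,(\log t+\log\log t+O(1)),
\end{equation}
where $\gamma$ is Euler's constant. Thus $H$ is entire and has no zeros, and the discomfort is $1-e^{-\gamma}\approx0.44$.

\emph{Renewal density.} Write $U=\delta_0+u\,dt$. From $\hat U=e^{\hat k}$ we get $-\hat U'=\hat m\hat U$. This says that $u=0$ on $[0,1)$ and $tu(t)=1+\int_0^{t-1}u$ for $t\ge1$. So $u$ is Buchstab's function. Its rapid convergence is well known \cite{Ten}, and we recall the short argument.

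On $(1,2)$ we have $|u'(t)|=t^{-2}<4\rho(t)$. For $t>2$ we have $tu'(t)=-\int_{t-1}^tu'$. Comparison with $t\rho(t)=\int_{t-1}^t\rho$ shows that the inequality $|u'|<4\rho$ has no first point of failure. Since $w=u-1/\mu$ is integrable, $u$ tends to $1/\mu$, and $|w(t)|\le4\int_t^\infty\rho$ for $t\ge1$. This also holds for $t<1$, where $|w|<1<4(e^\gamma-1)$. Hence $\|w\|_\lambda\le4H(-\lambda)/\lambda$.

\emph{Upper bound.} Below, $C$ denotes constants independent of $\lambda$ and $t$. For $\lambda\ge1$, Eq.~(\ref{rho}) gives $H(-\lambda)\le\exp(Ce^\lambda/\lambda)$. Since $G(-\lambda)=1+\lambda H(-\lambda)$, Eq.~(\ref{upper}) yields
\begin{equation}\label{chern}
d(t)\le\exp(-\lambda t+Ce^\lambda/\lambda).
\end{equation}
The choice $e^\lambda=t\log t$ gives $d(t)\le\exp[-t(\log t+\log\log t-C)]$ for $t\ge e$. This argument uses only the law of $T$, so $\chi\ge1$ for every policy with $S=\rho$.

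\emph{Uniformity in the initial state.} The hazard rate $h=-\rho'/\rho$ is increasing on $[1,\infty)$ \cite{Hil}. Indeed, $1/h(t)=t(1-\log t)$ on $[1,2]$, and in general
\[
\frac1{h(t)}=\int_0^1\exp\Big(-\int_{t-1}^{t-1+y}h\Big)dy .
\]
For $t\ge2$ the right derivative of this expression is continuous. It is negative as long as $h$ is strictly increasing on $[t-1,t]$, so it never vanishes.

For the policy (\ref{dick}) it follows that $D_1-D_0$, conditioned on $D_1>D_0$, is stochastically smaller than $D_1$ for every $D_0\ge0$. By Eq.~(\ref{AD}), $R_z$ is then stochastically smaller than $t_*+D_1$ for every $z$. So $\E e^{\lambda R_z}\le e^{\lambda t_*}G(-\lambda)$, and Eq.~(\ref{chern}) also holds for $\sup_zd_z(t)$.

\emph{Lower bound.} For this policy $A_1\ge T-t_*$. The first step in the proof of Lemma~\ref{lem:nec} gives
\[
\mu\,d(t)\ge\E(A_1-t)_+\ge\rho(t+t_*+1).
\]
By Eq.~(\ref{rho}) this matches the upper bound.

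\subsection{Speed Limit \& Uniqueness}

Now take any policy with $\chi>0$; its cycle time need not have a density. Fix $L>1/\chi$, so that $d(t)\le C\exp(-L^{-1}t\log t)$ for all $t>0$. Constants may now depend on the policy and on $L$. Since
\[
\max_{t>0}\big[(\lambda+1)t-L^{-1}t\log t\big]=L^{-1}e^{L(\lambda+1)-1},
\]
we have $I(\lambda)\le\exp(Ce^{L\lambda})$ for all $\lambda>0$. By Lemma~\ref{lem:nec}, $H$ is entire, has no zeros, and satisfies
\[
|H(s)|\le H(-|s|-1)\le G(-|s|-1)\le\exp(Ce^{L|s|}).
\]
Thus $H=e^g$ with $g$ entire and $\re g(s)\le Ce^{L|s|}$. The Borel--Carath\'eodory inequality, on circles of radii $R$ and $R+1$, gives $\max_{|s|=R}|g|\le C(1+R)e^{LR}$. By Cauchy's estimate, $g'$ has exponential type at most $L$.

By Eq.~(\ref{logder}), $\omega\mapsto-g'(1+i\omega)$ is the Fourier transform of the finite signed measure $e^{-t}a(dt)$. An entire function of exponential type at most $L$ that is bounded on the real axis is $O(e^{L|\operatorname{Im}\omega|})$ \cite{Boas}. By the Paley--Wiener--Schwartz theorem, a measure whose Fourier transform has such an extension is supported in $[-L,L]$ \cite{Hor}. So $a$ is supported in $[0,L]$ for every $L>1/\chi$.

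But $a(dt)=dt$ on $[0,1)$. Therefore $\chi\le1$.

If $\chi=1$, then $a$ is supported in $[0,1]$, and so
\[
m(dt)=p\,\delta_1(dt)+\mathbf 1_{t>1}\,dt,\qquad p=\Prob(T=1).
\]
The term $n=2$ in Eq.~(\ref{ma}) gives $m(\{2\})\ge p^2$, which forces $p=0$. Hence $a$ has density $\mathbf 1_{[0,1)}$, and $S=\rho$. \qed

\section{Mixing at Small Discomfort}\label{sec:comfort}

\subsection{Long Times: Removing the Spectrum by a Small Perturbation}

We prove result (4). The function $a$ need not be monotone here, so the main task is to keep $f$ nonnegative.

Appendix~\ref{app:approx} shows that any cycle time can be approximated in mean by a cycle time $T_0$ with the following properties. It has a density $f_0$ and survival function $S_0>0$. Its function $a_0=1-m_0$ is $C^1$, and for some $\eta>0$,
\begin{equation}\label{base}
a_0(t)\sim e^{-\eta t},\qquad m_0'(t)\sim\eta e^{-\eta t}\qquad(t\to\infty).
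\end{equation}
Choose $L\ge1$ so that $a_0$ and $m_0'$ are positive on $[L,\infty)$. By Eq.~(\ref{base}) and continuity there is $c>0$ with
\[
\min\{a_0(v),m_0'(v)\}\ge c\,|a_0(v-L)|\qquad(v\ge L).
\]
Put $M=\int_0^L(|a_0|+|m_0'|)$, take any $t_1>\max(2L,2M/c)$, and define
\[
a=a_0e^{-\psi},\qquad \psi(v)=\frac1L\int_0^v\max\{0,\log(y/t_1)\}\,dy .
\]
This $a$ decays faster than every exponential and satisfies the hypotheses of Lemma~\ref{lem:inv}. The resulting $f$ and $S$ are continuous, and they coincide with $f_0$ and $S_0$ on $[0,t_1]$.

\emph{Positivity.} Let $g$ stand for either $a$ or $m'=(m_0'+a_0\psi')e^{-\psi}$. For $t\ge t_1$ and $L\le v\le t$ we have $\psi(v)-\psi(v-L)\le\log(t/t_1)$, and hence
\[
g(v)\ge c\,|a_0(v-L)|\,e^{-\psi(v)}\ge\frac{ct_1}{t}\,|a(v-L)| .
\]
Suppose that $S$ is nonnegative and nonincreasing on $[0,t]$. The first equation in (\ref{volt}), taken at time $t-L$, gives
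\[
\int_L^tg(v)S(t-v)\,dv\ge\frac{ct_1}t\,(a*S)(t-L)=\frac{ct_1}{t}(t-L)S(t-L)\ge\frac{ct_1}2S(t-L).
\]
The integral over $[0,L]$ has absolute value at most $MS(t-L)$. Using both choices of $g$ in Eqs.~(\ref{volt}), we obtain
\begin{equation}\label{pos}
\min\{tS(t),\,tf(t)\}\ge(ct_1/2-M)\,S(t-L).
\end{equation}
Let $\bar t\ge t_1$ be the supremum of the times up to which $S>0$ and $f\ge0$. If $\bar t$ were finite, Eq.~(\ref{pos}) would make both $S(\bar t)$ and $f(\bar t)$ strictly positive. By continuity this contradicts the definition of $\bar t$.

So $S>0$ and $f\ge0$ everywhere, and Lemma~\ref{lem:inv} gives a cycle time $T'$ with $\Lambda=\infty$. Take $D_1=T'-1$ and $D_2=0$. The profile (\ref{haz}) is continuous because $f/S$ is.

\emph{Closeness.} Letting $s\downarrow0$ in $H/H_0=\exp(\hat k_0-\hat k)$ gives
\[
\frac{\E T'}{\E T_0}=\exp\int_{t_1}^\infty\frac{a(v)-a_0(v)}{v}\,dv\le1 .
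\]
Thus $\int_{t_1}^\infty S\le\int_{t_1}^\infty S_0$. Under the quantile coupling,
\[
\E|T'-T_0|=\int_0^\infty|S-S_0|\le2\int_{t_1}^\infty S_0,
\]
which tends to zero as $t_1\to\infty$. Starting from the bang-bang policy $T=1$ gives arbitrarily small discomfort. \qed

\subsection{Finite Times: The Optimal Constant}

The last perturbation acts only after the time $t_1$, which can be very long. Result (5) describes what is possible on the time scale $1/\Delta$.

Fix $y>0$ and put $t=y/\Delta$, $n=\lfloor t\rfloor$ and $K=\lceil\Delta^{-1/2}\rceil$. Error terms refer to $\Delta\to0$ and are uniform over policies with discomfort at most $\Delta$. For these policies $D=T-1$ satisfies $\E D\le\Delta/(1-\Delta)$.

Give each state on the bang-bang cycle a phase $\varphi\in\mathbb R/\mathbb Z$, equal to its travel time from $o$, and keep the phase frozen during excursions. Then $\varphi(Z_t)=t-O_t$ modulo one, where $O_t$ is the time spent outside the comfort zone up to $t$. Under $P_\infty$ the device is in the zone with probability at least $1-\Delta$, and its phase is then uniform.

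Let $Y_j$ be the total excursion time in the first $j$ cycles, so that cycle $j$ ends at time $j+Y_j$. Markov's inequality gives $\Prob(Y_{n+1}>K)=o(1)$. When $Y_{n+1}\le K$, the time $t$ falls in one of the cycles $n-K+1,\dots,n+1$, and so
\begin{equation}\label{OY}
|O_t-Y_n|\le Y_{n+1}-Y_{n-K}.
\end{equation}
The right side has mean $(K+1)\E D=o(1)$.

\emph{Lower bound.} For a fixed integer $\ell\ge1$ let $e_\ell=\E(1-\cos2\pi\ell D)\le2\pi\ell\,\E D$. Test the two distributions against $e^{2\pi i\ell\varphi}$ and use Eq.~(\ref{OY}):
\[
2d(t)\ge\big|\E e^{2\pi i\ell D}\big|^n-o(1)\ge(1-e_\ell)^n-o(1)=e^{-ne_\ell}-o(1).
\]
The weights $p_\ell=8/(\pi\ell)^2$, for odd $\ell\ge1$, sum to one. The Fourier series of the triangle wave gives
\[
\sum_{\ell\text{ odd}}p_\ell\,(1-\cos2\pi\ell D)=4\operatorname{dist}(D,\mathbb Z)\le4D .
\]
Average the bounds on $2d(t)$ with these weights. Each error can be taken to be at most one, so the averaged error is $o(1)$ by dominated convergence. Jensen's inequality now gives
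\[
2d(t)\ge e^{-4n\E D}-o(1)\ge e^{-4y}-o(1).
\]

\emph{Upper bound.} Take $D_2=0$. Let $D_1$ be uniform on $[0,1/2]$ with probability $4\Delta$, and zero otherwise. Then $\E D=\Delta$, so the discomfort is at most $\Delta$.

With probability $1-o(1)$ we have $Y_{n+1}\le K$ and none of the cycles $n-K+1,\dots,n+1$ has an excursion. In that case $Z_t$ is the point of the bang-bang cycle with phase $t-Y_n$. The number of excursions in the first $n$ cycles is binomial, and converges in total variation to a Poisson variable with mean $N=4y$. Hence $d(t)$ is at most $o(1)$ plus the distance between the uniform law and the corresponding compound Poisson law on the circle.

The latter law is $e^{-N}\delta_0$ plus a density $g$ of mass $1-e^{-N}$. For $\ell\neq0$ the Fourier coefficients of $g$ are $e^{-N}(e^{Nc_\ell}-1)$, where $c_\ell=2i/(\pi\ell)$ for odd $\ell$ and $c_\ell=0$ for even $\ell$. The $c_\ell$ are purely imaginary and $\sum_{\ell\ne0}|c_\ell|^2=1$. Parseval's identity therefore gives $\|g-(1-e^{-N})\|_{L^2}\le Ne^{-N}$. The distance to the uniform law is
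\[
\tfrac12\big(e^{-N}+\|g-1\|_{L^1}\big)\le(1+N/2)e^{-N}=(1+2y)e^{-4y}.
\]
This proves result (5). \qed

For comparison, a large constant rate with discomfort $\Delta$ has $e_1\le2\pi^2\E D^2=O(\Delta^2)$. It therefore leaves $d(y/\Delta)\ge1/2-o(1)$ for every fixed $y$.

\section{Conclusions \& Path Forward}\label{sec:concl}

In the diffusionless model, the dependence of the switching rate on temperature decides how fast the ensemble mixes. A cap $r$ on the rate limits the mixing rate to exactly $r$. Without a cap, the only obstruction is that no cycle is shorter than $t_{dc}$. It sets the sharp limit $\exp[-(1+o(1))(t/t_{dc})\log(t/t_{dc})]$, which singles out the Dickman law. When discomfort must be small, rare excursions of up to half a period give the optimal decay rate on the time scale $1/\Delta$.

The results also bear on the relation found in \cite{CC} between the spectrum and the statistics of the flux of cycles. Both are determined by $G$. For general policies, however, the roots of the spectral equation do not determine even the mean flux $1/\mu$. By result (4), policies with no nonzero root realize a dense set of values of $\mu$ in $[1,\infty)$.

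Our proofs assume identical devices, no thermal noise, and time-independent policies that never switch inside the comfort zone. The superexponential profiles are necessarily unbounded, since $\Lambda\le\sup r_1$. It would be useful to know how the best mixing rate grows as a small thermal diffusivity tends to zero. Two further questions are the largest $\chi$ available at a given discomfort, and the best rate under a strict bound on the depth of an excursion.

\appendix

\section{Spectral Computations for a Constant Rate}\label{app:const}

Here $A_1$ and $A_2$ are exponential with rate $r$, so $\theta=r$ by Eq.~(\ref{AD}). The density of $D_i$, computed in \cite{CC}, is $e^{-rt}j_i(t)$, where
\[
j_i(t)=r(1+\alpha_i)^{r\tau}\big(1+\alpha_ie^{-t/\tau}\big)^{-1-r\tau},\qquad t\ge0 .
\]

\emph{Small $r$.} Extend $j_i$ by zero to $t<0$. Then $dj_i$ is a positive measure of mass $j_i(\infty)=r(1+\alpha_i)^{r\tau}$. By Bernoulli's inequality its normalized mean is
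\[
\int_0^\infty\Big(1-\frac{j_i(t)}{j_i(\infty)}\Big)dt\le(1+r\tau)\int_0^\infty\frac{\alpha_ie^{-t/\tau}}{1+\alpha_ie^{-t/\tau}}\,dt=(1+r\tau)\,\tau\log(1+\alpha_i).
\]
Integration by parts gives, for $\re s>-r$,
\[
J(s):=(1+s/r)^2G(s)=\int e^{-(s+r)t}\,\nu(dt),\qquad \nu=e^rr^{-2}\,\delta_1*dj_1*dj_2 .
\]
The measure $\nu$ has mass $e^{rt_*}$ and normalized mean at most $(1+r\tau)t_*$. Thus $|J'|\le(1+r\tau)t_*e^{rt_*}$ in this half-plane. If $G(s)=1$ with $s\neq0$ and $\re s>-r$, then
\[
|J(s)-J(0)|=\frac{|s|}r\,\Big|2+\frac sr\Big|>\frac{|s|}{r}.
\]
This is impossible when $rt_*(1+r\tau)e^{rt_*}\le1$. In that case $\zeta=\infty$ and $\Lambda=r$.

\emph{Large $r$.} With $E_i=rA_i$ standard exponential, we have $rD_i=(1+\alpha_i)E_i+O(E_i^2/r)$ and $rD_i\le(1+\alpha_i)E_i$. Hence $\mu=1+O(1/r)$ and
\[
V:=\operatorname{Var}T\sim[(1+\alpha_1)^2+(1+\alpha_2)^2]/r^2 .
\]
The variables $rD_i$ have uniformly bounded exponential moments. So for some $c>0$ independent of $r$, the branch of $\log G$ vanishing at zero satisfies
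\begin{equation}\label{cum}
\log G(s)=-\mu s+Vs^2/2+O(|s|^3/r^3),\qquad|s|\le cr .
\end{equation}
By Rouch\'e's theorem, $\log G(s)=-2\pi i$ has a root $s_1=2\pi i+O(1/r)$. Taking real parts in Eq.~(\ref{cum}) gives $-\re s_1\sim2\pi^2V$.

Conversely, along any sequence $r\to\infty$ let $s=-\lambda+i\omega\neq0$ solve $G(s)=1$, with $0\le\lambda\le-\re s_1$. The density of $rD_i$ at $y$ is at most $e^{-y/(1+\alpha_i)}$, and it converges to the density of $(1+\alpha_i)E_i$. Dominated convergence gives, uniformly in $\omega$,
\[
|G(s)|=\prod_{i=1,2}\big[1+(1+\alpha_i)^2\omega^2/r^2\big]^{-1/2}+o(1).
\]
So $\omega=o(r)$, and Eq.~(\ref{cum}) applies. It gives $\mu s(1+o(1))\in2\pi i\mathbb Z$, whence $|\omega|\ge2\pi-o(1)$. Its real part gives $\lambda=(1+o(1))V\omega^2/2\ge(1-o(1))2\pi^2V$. Thus $\Lambda=\zeta\sim2\pi^2V$, which completes the proof of Eq.~(\ref{const}).

\section{Approximation by a Cycle Time with a Dominant Tail}\label{app:approx}

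We construct the cycle time $T_0$ used in Section~\ref{sec:comfort}. Given $T$, let $T_1=\min(T,K)+\Gamma$, where $\Gamma$ is an independent Gamma variable with shape $3$ and rate $K\ge1$. Then $\E|T-T_1|\to0$ as $K\to\infty$. Fix a large $K$, and let $G_1,H_1$ be the transforms belonging to $T_1$.

In $\re s\ge-K/2$, both $G_1$ and $G_1'$ are $O(|s|^{-3})$ as $|s|\to\infty$. Since $T_1$ has a density, $H_1$ has no zeros in $\re s\ge0$. It therefore has none in $\re s\ge-2\eta$, for some $\eta\in(0,K/4)$.

Obtain $T_0$ from $T_1$ by adding, with probability $p$, an independent exponential variable of rate $\eta$. This changes the mean by $p/\eta$, and gives
\[
G_0(s)=G_1(s)\Big(1-\frac{ps}{s+\eta}\Big),\qquad (s+\eta)H_0(s)=(s+\eta)H_1(s)+pG_1(s).
\]
In $\re s\ge-2\eta$, the function $(s+\eta)H_1$ has exactly one zero and tends to one at infinity, while $G_1$ is bounded. By Rouch\'e's theorem, $(s+\eta)H_0$ has exactly one zero there for all small $p>0$. This zero is real, by conjugation symmetry. It lies strictly to the left of $-\eta$, because $(s+\eta)H_1+pG_1>0$ for real $s\ge-\eta$.

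Consequently there is $\eta'\in(\eta,2\eta)$ such that, in $\re s\ge-\eta'$, the function
\[
\hat m_0=\frac1s+\frac{H_0'}{H_0}=-\frac{G_0'}{1-G_0}
\]
has only two poles. They are simple, and lie at $0$ and $-\eta$ with residues $1$ and $-1$. Also $\hat m_0=O(|s|^{-3})$ at infinity. The inversion integral for $m_0$ may therefore be differentiated once in $t$, and its contour may be moved to $\re s=-\eta'$. This shows that $m_0$ is $C^1$, with
\[
m_0(t)=1-e^{-\eta t}+O(e^{-\eta't}),\qquad m_0'(t)=\eta e^{-\eta t}+O(e^{-\eta't}),
\]
which proves Eq.~(\ref{base}). The exponential component makes $S_0$ positive everywhere.

\end{document}
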